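\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\uX}{\underline X}
\newcommand{\uA}{\underline A}
\newcommand{\RX}{\R\langle\uX\rangle}

\begin{document}

\title{Exact Sparse Positivstellens\"atze in Free Skew Fields}
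\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article solves the sparse noncommutative version of Hilbert's 17th problem.
Under the running intersection property, a positive semidefinite sum of
noncommutative rational functions, each in its own subset of the variables, is a
sum of hermitian squares of rational functions in the same subsets. No other
sparsity pattern has this property, and the commutative analog is false.
The main tool is an exact amalgamation theorem for quadratic modules over a skew
field. It converts any dense certificate for a strictly feasible sparse problem
into rational identities which involve one subset at a time, and it yields a
perfect sparse Positivstellensatz on free spectrahedra. For positive polynomials
the squares can be chosen without poles. As an application, the sparse hierarchy
for eigenvalue optimization on the polydisc converges exponentially fast, and in
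general no faster.
\end{abstract}

\maketitle

\section{Introduction}

This article is about inequalities $f_1+\dots+f_p\succeq0$ in matrix variables of
arbitrary size, where each $f_k$ involves a small subset $I_k$ of the variables.
Dimension-free inequalities arise in linear systems theory~\cite{SIG98} and in
quantum information~\cite{NPA08}. They are certified by semidefinite programs
(SDP), whose size makes it important to have certificates as sparse as the input.
We show that this can be achieved without loss once denominators are allowed.

For commuting variables, sparse relaxations were proposed by Waki et
al.~\cite{WKKM06}. Lasserre~\cite{Las06} proved their convergence under the
\emph{running intersection property} (RIP). The proof in~\cite{GNS07} displays
the mechanism: one minimizes a summand over its private variables, and
approximates the resulting function of the shared variables by a polynomial.
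That function is merely semialgebraic. Accordingly, exact sparse certificates
need not exist~\cite{NQTZ24}, and the convergence rates of~\cite{KMR25} are
polynomial. Denominators help for positive definite forms~\cite{MML20} and for
chordally sparse polynomial matrices~\cite{ZF20}, but Artin's theorem has no
sparse version (Example~\ref{ex:comm}).

For noncommuting variables, the dense theory is exact. A positive semidefinite
noncommutative (nc) polynomial is a \emph{sum of hermitian squares} (SOHS), by
Helton~\cite{Hel02} and McCullough~\cite{McC01}. On a free spectrahedron there
is a ``perfect'' Positivstellensatz, which needs neither strict positivity nor
boundedness~\cite{HKM12}. Klep, Pascoe and Vol\v ci\v c~\cite{KPV17} extended the
first result to rational functions without poles. Vol\v ci\v c~\cite{Vol21}
extended both to all nc rational functions. A corrected proof, which also allows
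operator coefficients, is given in~\cite{JKV26}.

Sparsity was brought into this setting by Klep, Magron and Povh~\cite{KMP22},
who introduced the sparse nc hierarchy and related it to amalgamation of operator
algebras; see~\cite{WM21} for term sparsity. They found that the exact theory
breaks down. A positive sparse polynomial need not be a sum of sparse hermitian
squares \cite[Lemma~5.2]{KMP22}, and their computations show the failure of the
perfect Positivstellensatz on the polyball. They concluded by asking for other
representations of sparse positive polynomials, for instance through nc rational
functions. More recently, Klep, Leijenhorst and Magron~\cite{KLM26} asked for
convergence rates of sparse nc hierarchies.

\smallskip
\noindent\textbf{Contributions.}
In Section~\ref{sec:amalg} we prove that quadratic modules amalgamate exactly
over a skew field (Theorem~\ref{th:two}). Hence every dense certificate for a
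strictly feasible sparse problem, convex or not, has a sparse rational
counterpart (Corollary~\ref{cor:sparsify}). In Section~\ref{sec:h17} we deduce
the perfect sparse Positivstellensatz (Theorem~\ref{th:perfect}) and the sparse
solution of Hilbert's 17th problem (Corollary~\ref{cor:h17}). Both hold for
arbitrary nc rational functions, and they answer the question of~\cite{KMP22}.
We also show that RIP is necessary. In Section~\ref{sec:polefree} we extract, for
positive polynomials, explicit certificates without poles
(Theorem~\ref{th:polefree}). Section~\ref{sec:eig} treats eigenvalue
optimization. We give an exact sparse SDP in the unconstrained case, and we prove
exponential convergence of the hierarchy of~\cite{KMP22} on the polydisc, for
every sparse objective (Theorem~\ref{th:exp}).

\section{Notation and Definitions}

\subsection{Noncommutative polynomials and rational functions}
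Put $[n]=\{1,\dots,n\}$. Let $\RX$ be the algebra of nc polynomials in
$X_1,\dots,X_n$, with the involution $\star$ which reverses words. On matrices,
$\star$ includes transposition. A \emph{rational expression} is built from
polynomials by sums, products and inverses, and is required to be defined at some
matrix tuple. Identifying expressions which agree on their common domain gives the
\emph{free skew field} $\cK$ of nc rational functions~\cite{Coh95,KVV12}.
A function is defined wherever one of its expressions is. For $I\subseteq[n]$,
the letters $\uX(I)=\{X_i:i\in I\}$ generate a free skew field
$\cK(I)\subseteq\cK$, with $\cK(\emptyset)=\R$.

Unless stated otherwise, \emph{tuples} consist of real symmetric matrices of a
common size. We call $r=r^\star\in\cK$ \emph{positive} on a set of tuples if
$r(\uA)\succeq0$ at each $\uA$ in this set where $r$ is defined. If no set is
named, we mean all tuples.

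A \emph{quadratic module} in a $\star$-ring $R$ is a subset $M$ of the symmetric
elements $\Sym R$ with $1\in M$, $M+M\subseteq M$ and $a^\star Ma\subseteq M$ for
$a\in R$. It is \emph{pointed} if $M\cap-M=\{0\}$. The quadratic module generated
by $S$ is denoted by $\cM_R(S)$.

A \emph{free open set} $\Omega$ is a nonempty set of tuples which is open in each
size and stable under $\uA\mapsto\uA\otimes\I_t$. Let $\cP(\Omega)$ be the set of
elements of $\Sym\cK$ positive on $\Omega$.

\begin{lemma}\label{lem:generic}
\emph{(i)} For finitely many rational expressions there is $N_0$ such that, in
each size divisible by $N_0$, all of them are defined on a nonempty Zariski open
set of tuples.

\emph{(ii)} $\cP(\Omega)$ is a pointed quadratic module, and its elements are
positive on the closure of $\Omega$. Membership can be tested on the domain of
any one expression.
\end{lemma}

\begin{proof}
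(i) By Zariski density, each expression is defined at a complex hermitian tuple.
It is then defined at the realification of this tuple and at all multiples of the
latter.

(ii) If $\uA$ is in the closure of $\Omega$, then by (i) some
$\uA\otimes\I_t$ is a limit of points of $\Omega$ at which any given finite list
of expressions is defined. By continuity, this proves everything except
pointedness. If $r\neq0$, then $r$ and $r^{-1}$ are both defined at some point of
$\Omega$, so $r$ and $-r$ cannot both be positive there.
\end{proof}

\subsection{Sparsity patterns}
Fix subsets $I_1,\dots,I_p$ covering $[n]$, and put
$J_\ell=I_\ell\cap\bigcup_{k<\ell}I_k$. The following is assumed throughout,
except in Proposition~\ref{prop:rip}.

\begin{assumption}[RIP]\label{ass:rip}
For every $\ell\geq2$ there is $k<\ell$ with $J_\ell\subseteq I_k$.
\end{assumption}

We fix one such $k$ and write $\ell\to k$. This makes $[p]$ a tree with root $1$,
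in which $k$ is the parent of $\ell$. A word is \emph{sparse} if its letters lie
in one $\uX(I_k)$, and a polynomial is sparse if its words are. A rational
function is sparse if it lies in $\cK(I_1)+\dots+\cK(I_p)$. We write $\cR$ for
the subalgebra of $\cK$ generated by the $\cK(I_k)$. It contains $\RX$.

\subsection{Amalgamated products}\label{sec:coprod}
Let $R_1,R_2$ be rings containing a skew field $K$, and let $R=R_1*_KR_2$ be
their coproduct over $K$. For $k\in\{1,2\}$, put $k'=3-k$ and choose a left
$K$-basis $\{1\}\sqcup B_k$ of $R_k$. For $m\geq1$, let $W^k_m$ be the set of
products $b_1\cdots b_m$ whose factors come alternately from $B_k$ and $B_{k'}$,
starting with $B_k$. Let $R^{(0)}=K$, and let $R^{(m)}$ be the additive span of
all products of $m$ elements of $R_1\cup R_2$.

The normal form theorem \cite{Coh59,Ber74} says that $1$ and the elements of all
the $W^k_m$ form a left $K$-basis of $R$. In particular $R_1\cap R_2=K$.
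Moreover, with $\bar R_k=R_k/K$,
\begin{equation}\label{eq:normal}
R^{(m)}/R^{(m-1)}=V^1_m\oplus V^2_m,\qquad
V^k_m=\bar R_k\otimes_K\bar R_{k'}\otimes_K\cdots\quad(m\text{ factors}).
\end{equation}
Involutions of $R_1,R_2$ which restrict to the same involution of $K$ extend to
$R$. In this situation we have the following.

\begin{lemma}\label{lem:lead}
Let $m\geq1$. All sums below are finite.

\emph{(a)} Suppose $\sum_{k}\sum_{v,w\in W_m^{k'}}v^\star\phi_{v,w}w\in R^{(2m)}$,
where $\phi_{v,w}\in R_k$ for $v,w\in W^{k'}_m$. Then every $\phi_{v,w}$ lies
in $K$.

\emph{(b)} Suppose $\sum_{v,w\in W^1_m\cup W^2_m}v^\star c_{v,w}w\in R^{(2m-1)}$,
where $c_{v,w}\in K$. Then $c_{v,w}=0$ for $v\in W^1_m$ and $w\in W^2_m$.
\end{lemma}

\begin{proof}
The set $W_m^k$ gives a left basis of $V_m^k$, so its adjoints give a right basis
of the reversed tensor product $(V_m^k)^\star$. In length $2m+1$, the two summands
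in \eqref{eq:normal} are $(V^{k'}_m)^\star\otimes\bar R_k\otimes V^{k'}_m$.
Thus in (a) each $\phi_{v,w}$ vanishes in $\bar R_k$. In length $2m$ the summands
are $(V^k_m)^\star\otimes V^{k'}_m$. This gives (b), because the terms with $v,w$
in the same $W^k_m$ already lie in $R^{(2m-1)}$.
\end{proof}

A \emph{fir} is a ring whose one-sided ideals are free of unique rank. A square
matrix is \emph{full} if it does not factor through a smaller size. We use two
standard facts; see \cite[Chapters 4 and 5]{Coh95} and \cite{Coh06}.
\begin{itemize}
\item[(F1)] Free algebras, group algebras of free groups, and coproducts of two
skew fields over a common skew subfield are firs. Over a fir, submodules of free
modules are free.
\item[(F2)] Universally inverting all full matrices over a fir $C$ gives a skew
field $U(C)$ containing $C$. One has $U(\RX)=\cK$.
\end{itemize}
The next lemma is a known consequence; we include the short argument.

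\begin{lemma}\label{lem:free}
Let $R_1\subseteq\cK(I)$ and $R_2\subseteq\cK(I')$ be subalgebras containing
$K=\cK(I\cap I')$. Then the natural map $\mu:R_1*_KR_2\to\cK$ is injective.
\end{lemma}

\begin{proof}
By the normal form we may take $R_1=\cK(I)$ and $R_2=\cK(I')$. We may also assume
$I\cup I'=[n]$. Let $C=R_1*_KR_2$, and let $\iota:\RX\to C$ fix the letters.
A full matrix $B$ over $\RX$ is invertible over $\cK$. Since $\mu\iota(B)=B$, the
matrix $\iota(B)$ is full, hence invertible over $U(C)$. So $\iota$ extends to
$\nu:\cK\to U(C)$. The map $\nu\mu$ agrees with the inclusion $C\subseteq U(C)$
on scalars and letters, hence on $R_1$ and $R_2$, hence on $C$. Therefore $\mu$
is injective.
\end{proof}

\section{Sparse Rational Representations from Dense Certificates}
\label{sec:amalg}

This section contains the algebraic core of the article. The idea of treating
sparsity by amalgamation is due to~\cite{KMP22}. For $C^\star$-algebras,
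compatible states extend to the amalgamated free product~\cite{DK19}, and
separation then splits positive elements up to an arbitrarily small error. Over
a skew field we obtain an exact splitting. We remove the longest terms of a
certificate, in the spirit of the reductions in \cite{Ber74,Coh06}, using
orthogonal projections so that positivity is retained.

\subsection{The case of two subsets}

\begin{theorem}\label{th:two}
Let $R=R_1*_KR_2$ be a coproduct of $\star$-rings over a skew field with
involution, and assume that $R$ has no zero divisors. Let $M_k\subseteq R_k$ be
quadratic modules such that $M_1\cap K=M_2\cap K$ and such that
$M=\cM_R(M_1\cup M_2)$ is pointed. Then
\[
M\cap(R_1+R_2)=M_1+M_2 .
\]
\end{theorem}

Put $M_0=M_1\cap K$. The projections come from the following lemma, in which we
keep the hypotheses of the theorem.

\begin{lemma}\label{lem:proj}
Let $Q$ be an $N\times N$ diagonal matrix with diagonal entries in
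$M_k\setminus\{0\}$. Let $\mathcal V\subseteq R_k^N$ be a finite-dimensional right
$K$-subspace with $a^\star Qb\in K$ for all $a,b\in\mathcal V$. Then $\mathcal V$
has a basis $(e_j)$ with $e_i^\star Qe_j=0$ for $i\neq j$ and
$q_j:=e_j^\star Qe_j\in M_0\setminus\{0\}$. The matrix
$P=\sum_je_jq_j^{-1}e_j^\star Q$ is the identity on $\mathcal V$, and for every
$G\in R^N$,
\begin{align}
G^\star QG&=(PG)^\star Q(PG)+(G-PG)^\star Q(G-PG),\label{eq:pyth}\\
(PG)^\star Q(PG)&=\sum_jg_j^\star q_jg_j,\qquad
g_j=q_j^{-1}e_j^\star QG.\label{eq:diag}
\end{align}
\end{lemma}

\begin{proof}
If $a^\star Qa=\sum_ia_i^\star Q_{ii}a_i=0$, then each summand lies in
$M\cap-M=\{0\}$, and $a=0$ because $R$ has no zero divisors. So Gram--Schmidt
orthogonalization over $K$ gives the basis, and $q_j\in M_k\cap K=M_0$. One has
$Pe_j=e_j$ and $P^\star Q=QP=P^\star QP$, which implies \eqref{eq:pyth}. Finally,
\eqref{eq:diag} follows from $PG=\sum_je_jg_j$.
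\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Write $R_kR^{(m)}$ for the additive span of the products $ab$ with $a\in R_k$ and
$b\in R^{(m)}$. We introduce two sets of finite sums:
\begin{align*}
\cC_m&=\Big\{\sum_i g_i^\star s_ig_i:\ s_i\in M_{k_i},\
g_i\in R_{k_i}R^{(m)},\ k_i\in\{1,2\}\Big\}\subseteq R^{(2m+1)},\\
\cC^0_m&=\Big\{\sum_i g_i^\star q_ig_i:\ q_i\in M_0,\ g_i\in R^{(m)}\Big\}.
\end{align*}
Then $\cC_0=M_1+M_2$ and $M=\bigcup_m\cC_m$. Fix $m\geq1$.

\emph{Step 1: $\cC_m\cap R^{(2m)}\subseteq\cC^0_m+\cC_{m-1}$.}
Write an element $f$ of the left side as $G_1^\star Q_1G_1+G_2^\star Q_2G_2$,
where $Q_k$ is diagonal over $M_k\setminus\{0\}$ and $G_k$ is a column over
$R_kR^{(m)}$. Since $W^k_m\subseteq R_kR^{(m-1)}$, we have
\[
G_k=\sum_{w\in W^{k'}_m}a_ww+H_k ,
\]
with columns $a_w$ over $R_k$ and $H_k$ over $R_kR^{(m-1)}$. All terms of $f$
which involve $H_1$ or $H_2$ lie in $R^{(2m)}$. By Lemma~\ref{lem:lead}(a),
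$a_v^\star Q_ka_w\in K$ for $v,w\in W^{k'}_m$.

For each $k$, apply Lemma~\ref{lem:proj} to $Q_k$ and the span of these $a_w$.
The elements
\[
g_j=\sum_wq_j^{-1}(e_j^\star Q_ka_w)\,w+q_j^{-1}e_j^\star Q_kH_k
\]
lie in $R^{(m)}$, because $e_j^\star Q_ka_w\in K$. Furthermore,
$G_k-PG_k=H_k-PH_k$ has entries in $R_kR^{(m-1)}$. Thus \eqref{eq:pyth} and
\eqref{eq:diag} give $G_k^\star Q_kG_k\in\cC^0_m+\cC_{m-1}$.

\emph{Step 2: $\cC^0_m\cap R^{(2m-1)}\subseteq\cC_{m-1}$.}
Write an element of the left side as $G^\star QG$, where $Q$ is diagonal over
$M_0\setminus\{0\}$ and
\[
G=\sum_{v\in W_m^1}a_vv+\sum_{w\in W^2_m}a_ww+H .
\]
Here $a_v,a_w$ are columns over $K$, and $H$ is a column over $R^{(m-1)}$.
By Lemma~\ref{lem:lead}(b), $a_v^\star Qa_w=0$ for $v\in W^1_m$ and $w\in W^2_m$.
Apply Lemma~\ref{lem:proj} to the span of the $a_v$. The matrix $P$ has entries in
$K$, and $Pa_w=0$ for $w\in W^2_m$. Hence
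\[
PG=\sum_{v\in W^1_m}a_vv+PH,\qquad G-PG=\sum_{w\in W^2_m}a_ww+H-PH
\]
have entries in $R_1R^{(m-1)}$ and $R_2R^{(m-1)}$, respectively. The entries of
$Q$ belong to both $M_1$ and $M_2$, so both terms in \eqref{eq:pyth} lie in
$\cC_{m-1}$.

To conclude, let $f\in\cC_m\cap(R_1+R_2)$. Step 1 gives $f=f^0+f^1$ with
$f^0\in\cC^0_m$ and $f^1\in\cC_{m-1}$. Then $f^0=f-f^1\in R^{(2m-1)}$, so
$f\in\cC_{m-1}$ by Step 2. Iterating gives $f\in\cC_0$. The reverse inclusion is
clear.
\end{proof}

\subsection{The general case}
A family of quadratic modules $M_k\subseteq\cK(I_k)$, $k\in[p]$, is
\emph{compatible} if $M_\ell\cap\cK(J_\ell)=M_k\cap\cK(J_\ell)$ whenever
$\ell\to k$.

\begin{theorem}\label{th:tree}
Let $(M_k)$ be compatible, and let $M=\cM_{\cR}(M_1\cup\dots\cup M_p)$ be pointed.
Then the set of sparse elements of $M$ is $M_1+\dots+M_p$, and
$M\cap\cK(I_k)=M_k$ for all $k$.
\end{theorem}

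\begin{proof}
We use induction on $p$, the case $p=1$ being trivial. Let $\cR'$ and $M'$ be the
algebra and the quadratic module associated with the first $p-1$ subsets. Let
$p\to k$ and $K=\cK(J_p)$. By induction and compatibility,
$M'\cap K=M_k\cap K=M_p\cap K$. By Lemma~\ref{lem:free},
$\cR=\cR'*_K\cK(I_p)$, so Theorem~\ref{th:two} applies.

Let $f=f'+f_p\in M$ with $f'\in\cR'$ and $f_p\in\cK(I_p)$. Since
$\cR'\cap\cK(I_p)=K$, that theorem gives $h\in K$ with
\[
f'+h\in M',\qquad f_p-h\in M_p .
\]
If $f'$ is sparse for $I_1,\dots,I_{p-1}$, then so is $f'+h$, because
$h\in\cK(I_k)$. This proves the first assertion. If $f_p=0$, then
$-h\in M_p\cap K\subseteq M'$ and so $f\in M'$. Likewise $f'=0$ implies
$f\in M_p$. With the induction hypothesis, this proves the second assertion.
\end{proof}

Now let $S_k\subseteq\Sym\cK(I_k)$ be arbitrary constraints and put
$S=\bigcup_kS_k$. Let $(\widehat M_k)$ be the smallest compatible family with
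$S_k\subseteq\widehat M_k$. Its elements are those derived from the sets
$S_k\cup\{1\}$ in finitely many steps of two kinds:
\begin{itemize}
\item a \emph{local step} forms $\sum_ia_i^\star s_ia_i$ at the vertex $k$, where
$a_i\in\cK(I_k)$ and the $s_i$ are already available at $k$;
\item a \emph{transfer} along $\ell\to k$ takes an element of $\cK(J_\ell)$ which
is available at one end and makes it available at the other.
\end{itemize}
Each identity in such a derivation involves the letters of a single $I_k$.

\begin{corollary}\label{cor:sparsify}
Assume $S\subseteq\cP(\Omega)$ for a free open set $\Omega$. Then a sparse
rational function lies in $\cM_{\cR}(S)$ if and only if it lies in
$\widehat M_1+\dots+\widehat M_p$.
\end{corollary}

\begin{proof}
The $\widehat M_k$ generate $\cM_{\cR}(S)$, which is pointed because it is
contained in $\cP(\Omega)$. Apply Theorem~\ref{th:tree}.
\end{proof}

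The hypothesis holds for any finite set $S$ of polynomials with a strictly
feasible tuple. As $\cM_{\RX}(S)\subseteq\cM_{\cR}(S)$, the corollary then applies
to every dense polynomial certificate of a sparse polynomial, such as those of
the archimedean Positivstellensatz~\cite{HM04}. In general, transfers cannot be
omitted.

\begin{example}
Let $I_1=\{1,2\}$, $I_2=\{2,3\}$, $s_1=1-X_1^2-X_2^2$, $s_2=4-X_2^2-X_3^2$, and
\[
f=1+X_3(1-X_2^2)X_3=1+X_3X_1^2X_3+X_3s_1X_3 .
\]
Suppose $f=g_1+g_2$, with $g_k\in\cK(I_k)$ positive on $\{s_k\succeq0\}$. Then
$g_1\in\cK(I_1)\cap\cK(I_2)=\R(X_2)$. Setting $X_3=0$ shows $0\leq g_1\leq1$ near
$0$, so $g_1$ has no pole there. Take $X_2=\diag(0,t)$ and
$X_3=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, where $2<t^2<3$
and $t$ is not a pole of $g_1$. Then $s_2\succ0$, while the first diagonal entry of
$g_2$ is $2-t^2-g_1(0)<0$, a contradiction. For the same reason
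\cite[Theorem~3.3]{KMP22} needs an additional hypothesis on the constraints. We
do not use that theorem.
\end{example}

\section{Hilbert's 17th Problem and the Perfect Positivstellensatz with Sparsity}
\label{sec:h17}

A \emph{monic pencil} is $\Lambda=\I+\sum_iC_iX_i$ with real symmetric matrices
$C_i$. Its \emph{free spectrahedron} $D_\Lambda=\{\uA:\Lambda(\uA)\succeq0\}$ is
the closure of the free open set $\{\Lambda\succ0\}$.

We first recall the dense result. A finite set of complex rational expressions is
\emph{admissible} if it contains $1$ and the letters, is closed under
subexpressions and adjoints, and satisfies a further closure condition: each
irreducible component of the denominator pencil of a member is itself the
denominator pencil of a member. By \cite[Sections 2.2 and 4]{JKV26}, these
components depend only on the expression, and every expression belongs to an
admissible set. In particular, a union of admissible sets in the alphabets
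$\uX(I_1),\dots,\uX(I_p)$ is admissible in $\uX$.

\begin{theorem}[{\cite[Theorem 5.2]{Vol21}, in the form of
\cite[Corollary 1.1]{JKV26}}]\label{th:dense}
Let $\mathcal E$ be admissible and let $r=r^\star$ be in its span. Suppose
$r(\uA)\succeq0$ at all hermitian tuples with $\Lambda(\uA)\succeq0$ at which all
of $\mathcal E$ is defined. Then
$r=\sum_ia_i^\star a_i+\sum_jv_j^\star\Lambda v_j$, where the $a_i$ and the
entries of the columns $v_j$ lie in the complex algebra generated by
$\mathcal E$.
\end{theorem}

We use this over $\R$. For real $r$, positivity at symmetric tuples implies
positivity at hermitian tuples, by realification. The complex free skew field on
$\uX(I)$ is $\cK(I)\oplus i\cK(I)$, since the latter is a domain of finite
dimension over a skew field. So one can take real parts in the certificate.

\begin{theorem}\label{th:perfect}
Let $\Lambda_k$ be a monic pencil in $\uX(I_k)$, and put
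$\Lambda=\bigoplus_k\Lambda_k$. Let
\[
M_k=\Big\{\sum_ia_i^\star a_i+\sum_jv_j^\star\Lambda_kv_j:\
a_i\in\cK(I_k),\ v_j\text{ columns over }\cK(I_k)\Big\},
\]
and let $(\widehat M_k)$ be the smallest compatible family containing $(M_k)$.
A sparse $r\in\Sym\cK$ is positive on $D_\Lambda$ if and only if
$r\in\widehat M_1+\dots+\widehat M_p$.

If $D_{\Lambda_\ell}$ and $D_{\Lambda_k}$ have the same projection onto the
coordinates $J_\ell$ whenever $\ell\to k$, then $\widehat M_k=M_k$ for all $k$.
\end{theorem}

\begin{proof}
All $\widehat M_k$ lie in $\cP(\{\Lambda\succ0\})$, so their elements are positive
on $D_\Lambda$. Conversely, let $r=\sum_kr_k$ with $r_k\in\cK(I_k)$ be positive
on $D_\Lambda$. Choose an admissible set in $\uX(I_k)$ containing an expression
for $r_k$, and apply Theorem~\ref{th:dense} to the union of these sets. This gives
\[
r=\sum_ia_i^\star a_i+\sum_{k,j}v_{kj}^\star\Lambda_kv_{kj},
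\]
with $a_i$ and $v_{kj}$ over $\cR$. Symmetric Gaussian elimination applies to
$\Lambda_k$, since all pivots equal $1$ at the origin. So
$\Lambda_k=T_k^\star Q_kT_k$, with $T_k$ invertible over $\cK(I_k)$ and $Q_k$
diagonal. The diagonal entries of $Q_k=(T_k^{-1})^\star\Lambda_kT_k^{-1}$ lie in
$M_k$. Hence $r\in\cM_{\cR}(\bigcup_kM_k)$, and Corollary~\ref{cor:sparsify}
applies.

By Theorem~\ref{th:dense} in the letters $\uX(I_k)$, the set $M_k$ consists of all
elements of $\Sym\cK(I_k)$ positive on $D_{\Lambda_k}$. Thus, for $\ell\to k$, an
element of $\Sym\cK(J_\ell)$ is in $M_k$ exactly when it is positive on the
projection of $D_{\Lambda_k}$. The same holds for $M_\ell$. If the projections
agree, $(M_k)$ is therefore compatible.
\end{proof}

\begin{corollary}\label{cor:h17}
Let $r\in\Sym\cK$ be sparse.

\emph{(i)} $r$ is positive if and only if
$r=\sum_{k=1}^p\sum_ia_{ki}^\star a_{ki}$ with $a_{ki}\in\cK(I_k)$.

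\emph{(ii)} Let $S_k=\{1-\sum_{i\in I_k}X_i^2\}$ for all $k$ (the polyball), or
$S_k=\{1-X_i^2:i\in I_k\}$ for all $k$ (the polydisc). Then $r$ is positive on the
corresponding set if and only if $r\in\sum_k\cM_{\cK(I_k)}(S_k)$.
\end{corollary}

\begin{proof}
For (i), take $\Lambda_k=1$. For (ii), note that if $x$ is a column of letters,
then $\left[\begin{smallmatrix}\I&x\\x^\star&1\end{smallmatrix}\right]$ is
congruent, over the polynomials in these letters, to $\I\oplus(1-x^\star x)$.
Setting the other variables to zero shows that both projections onto $J_\ell$ are
the ball, or both are the polydisc.
\end{proof}

For $p=2$, part (i) is an interpolation theorem. If $a\in\Sym\cK(I_1)$,
$b\in\Sym\cK(I_2)$ and $a\preceq b$, then $a\preceq h\preceq b$ for a rational
function $h$ of the shared letters. Indeed, write $b-a=g_1+g_2$ as in (i) and put
$h=a+g_1=b-g_2$.

Next we show that RIP is exactly the right condition. The first case of the proof
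extends the three-variable example in \cite[Section 3]{KMP22}.

\begin{proposition}\label{prop:rip}
If no ordering of $I_1,\dots,I_p$ satisfies Assumption~\ref{ass:rip}, then some
positive sparse quadratic polynomial is not a sum of positive elements of the
$\cK(I_k)$.
\end{proposition}

\begin{proof}
Join two indices when they lie in a common $I_k$. By \cite{BFMY83}, a RIP ordering
exists if and only if this graph is chordal and each of its cliques lies in some
$I_k$. So there are two cases.

If a clique $C$ lies in no $I_k$, put $f=(\sum_{i\in C}X_i)^2$. Otherwise there is
a chordless cycle, say $1,\dots,m$ with $m\geq4$, and we put
\[
f=2\cos\frac\pi m\,\sum_{j=1}^mX_j^2-\sum_{j=1}^{m-1}(X_jX_{j+1}+X_{j+1}X_j)
+X_1X_m+X_mX_1 .
\]
This form in $m$ variables has eigenvalues
$2\cos(\pi/m)-2\cos((2j+1)\pi/m)\geq0$. Its kernel is spanned by
$(\cos(j\pi/m))_j$ and $(\sin(j\pi/m))_j$. Each $I_k$ meets the cycle in at most
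two vertices, which are then adjacent.

In both cases $f$ is nonzero, sparse and positive, and the kernel
$Z\subseteq\R^n$ of the form projects onto every $\R^{I_k}$. Suppose
$f=\sum_kg_k$ with positive $g_k\in\cK(I_k)$. Let $\mathbb S_N$ be the space of
symmetric $N\times N$ matrices. By Lemma~\ref{lem:generic}(i) and surjectivity of
the projections, for suitable $N$ there is $\uA\in Z\otimes\mathbb S_N$ at which
every nonzero $g_k$ is defined and invertible. But $f(\uA)=0$ forces $g_k(\uA)=0$
for all $k$. Hence $f=0$, a contradiction.
\end{proof}

\begin{example}[Commuting variables]\label{ex:comm}
Let $g(x,y)=x^4+2x^2-4xy$ and $e=z^3+z-y$. The polynomial
$f=g(x,y)-g(z,y)+2e^2$ is sparse for $\{x,y\},\{y,z\}$. Since
$\partial_x^2g\geq4$, Taylor's formula gives $f\geq2(x-z+e)^2\geq0$. Suppose
$f=g_1+g_2$ with nonnegative $g_1\in\R(x,y)$ and $g_2\in\R(y,z)$. Then
$g_1=g+h$ with $h\in\R(y)$. As $f$ vanishes on the curve $(t,t^3+t,t)$, so does
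$g_1$, and $h(t^3+t)=3t^4+2t^2$. This is impossible because $3$ does not
divide~$4$. So Corollary~\ref{cor:h17}(i) has no commutative analog.
\end{example}

\section{Extracting Sparse Certificates without Poles}\label{sec:polefree}

The projections of Lemma~\ref{lem:proj} may be singular at some tuples. For
positive polynomials we now replace them by projections which are defined
everywhere. The construction is explicit and does not use
Theorem~\ref{th:dense}.

\begin{theorem}\label{th:polefree}
Every positive sparse nc polynomial can be written as
$\sum_{k=1}^pG_k^\star G_k$, where the column $G_k$ is obtained by sums and
products from polynomial matrices in $\uX(I_k)$ and from inverses
$(\I+B^\star B)^{-1}$, with $B$ a polynomial matrix in $\uX(I_k)$. In particular,
$G_k$ is defined at every tuple of bounded self-adjoint operators.
\end{theorem}

For later use we treat two algebras at once. Let $\cA$ be either $\RX$, or the
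real group algebra of the free group on $U_1,\dots,U_n$ with
$U_i^\star=U_i^{-1}$. In the second case words are reduced, and both
$U_i^{\pm1}$ are letters of index $i$. Let $\cA(I)$ be spanned by the words with
indices in $I$, and define sparsity as before. We evaluate $\cA$ at bounded
self-adjoint operators in the first case and at orthogonal operators in the
second. These evaluations separate the elements of $\cA$. Identities which
contain inverses are meant to hold in every evaluation.

For $\cN\subseteq\cA^N$, put
$\cN^\perp=\{b\in\cA^N:c^\star b=0\text{ for all }c\in\cN\}$.

\begin{lemma}\label{lem:idem}
If $\cN$ is a right submodule generated by finitely many elements of $\cA(J)^N$,
then $\cN^\perp=E\cA^N$ for an idempotent matrix $E$ over $\cA(J)$. The same holds
for $\cN^{\perp\perp}$.
\end{lemma}

\begin{proof}
Let $C$ have the generators as columns. By (F1), the image of $C^\star$ on
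$\cA(J)^N$ is free. Hence $C^\star=B_1B_2$ over $\cA(J)$, where $B_1$ is injective
and $B_2$ has a right inverse $B_3$. The algebra $\cA$ is a free left
$\cA(J)$-module, with basis the words which do not begin with an index in $J$.
So $B_1$ remains injective over $\cA$, and
$\cN^\perp=\ker B_2=(\I-B_3B_2)\cA^N$. For the last assertion, apply this twice.
\end{proof}

To an idempotent matrix $E$ we attach its range projection, using Kaplansky's
formula~\cite{Kap68}:
\begin{equation}\label{eq:kap}
\Delta=\I+(E-E^\star)^\star(E-E^\star),\qquad P=EE^\star\Delta^{-1}.
\end{equation}
Since $E\Delta=EE^\star E=\Delta E$, the matrix $\Delta$ commutes with $E$ and
$E^\star$. It follows that $P=P^\star=P^2$, $PE=E$ and $EP=P$.

\begin{proposition}\label{prop:split}
Suppose that the entries of $F\in\cA^N$ and $f=F^\star F$ are sparse. Let $F_k^0$
be the part of $F$ supported on words in $\cA(J_k)$. There are idempotent matrices
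$E_k$ over $\cA(J_k)$, with $E_1=\I$, and columns $F^1_k$ over $\cA(I_k)$, such
that the range projections $P_k$ of the $E_k$ satisfy
\begin{equation}\label{eq:Gk}
f=\sum_{k=1}^pG_k^\star G_k,\qquad
G_k=F^1_k+P_kF^0_k-\sum_{\ell\to k}P_\ell F^0_\ell .
\end{equation}
Moreover, there are $f_k\in\Sym\cA(I_k)$ with
\begin{equation}\label{eq:hk}
G_k^\star G_k=f_k+h_k-\sum_{\ell\to k}h_\ell,\qquad
h_k=(F_k^0)^\star P_kF_k^0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: coefficient modules.}
Write $F=\sum_wF_ww$ with $F_w\in\R^N$. For $Z\subseteq[n]$ and a word $w$ whose
first index is in $Z$, put
\[
c^Z_w=\sum_{u}F_{uw}\,u ,
\]
where $u$ runs through the words with no index in $Z$. Then $F^Z=\sum_wc_w^Zw$ is
the part of $F$ whose words involve $Z$. Let $\cN(Z)$ be the right module
generated by the $c^Z_w$. We claim:
\begin{itemize}
\item[(A)] if $Z\subseteq Z'$, then $\cN(Z)\subseteq\cN(Z')$;
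\item[(B)] if no $I_k$ meets both $Z$ and $Z'$, then
$\cN(Z)\subseteq\cN(Z')^\perp$.
\end{itemize}
For (A), cut each $u$ before its first index in $Z'$. This gives
$c_w^Z=\sum_vc^{Z'}_{vw}\,v$, where $v$ has no index in $Z$ and is empty or begins
with an index in $Z'$.

For (B), sparsity of $F$ implies that $c^Z_w$ and $c^{Z'}_v$ involve neither $Z$
nor $Z'$. The part of $f$ whose words involve both sets, with $Z'$ occurring
first, is
\[
(F^{Z'})^\star F^Z=\sum_{v,w}v^\star\,(c^{Z'}_v)^\star c^Z_w\,w .
\]
It is zero because $f$ is sparse. Each word $v^\star uw$ on the right is reduced
and determines $v$, $u$ and $w$: the factor $v^\star$ ends at the last index in
$Z'$, and $w$ starts at the first index in $Z$. Hence $(c^{Z'}_v)^\star c^Z_w=0$.

\emph{Step 2: the idempotents.}
Let $\mathcal T_k$ consist of $k$ and its descendants, and put
\[
Z_k=\bigcup_{\ell\in\mathcal T_k}(I_\ell\setminus J_\ell),\qquad
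Z_k'=[n]\setminus(J_k\cup Z_k).
\]
Each index $i$ lies in exactly one $I_m\setminus J_m$. If $i\in I_\ell$ with
$\ell\neq m$, then $i\in J_\ell$, so $i$ also belongs to the set of the parent
of $\ell$. Thus the vertices $\ell$ with $i\in I_\ell$ form a subtree with top
vertex $m$. It follows that $J_k\cap Z_k=\emptyset$, that
$I_\ell\subseteq J_k\cup Z_k$ for $\ell\in\mathcal T_k$, and that
$I_\ell\cap Z_k=\emptyset$ for $\ell\notin\mathcal T_k$. Consequently
\[
F=F^0_k+F^{Z_k}+F^{Z'_k},\qquad c_w^{Z_k}\in\cA(J_k)^N .
\]
Also, (B) applies to the pair $Z_k,Z_k'$, and to the pair $Z_\ell,Z_{\ell'}$ for
distinct children $\ell,\ell'$ of $k$.

For $k\geq2$, Lemma~\ref{lem:idem} gives an idempotent $E_k$ over $\cA(J_k)$ with
range $\cN(Z_k)^{\perp\perp}$. Passing to double annihilators preserves inclusions
and orthogonality. So (A) and (B) give
\[
E_kF^{Z_k}=F^{Z_k},\qquad E_k^\star F^{Z_k'}=0,\qquad
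E_kE_\ell=E_\ell,\qquad E_\ell^\star E_{\ell'}=0 .
\]
These relations also hold for $E_1=\I$, since $Z'_1=\emptyset$.

\emph{Step 3: the decomposition.}
By \eqref{eq:kap} we obtain
\[
P_kF^{Z_k}=F^{Z_k},\qquad P_kF=P_kF_k^0+F^{Z_k},\qquad
P_kP_\ell=P_\ell,\qquad P_\ell P_{\ell'}=0 .
\]
Hence the matrices $\Pi_k=P_k-\sum_{\ell\to k}P_\ell$ are self-adjoint projections
with sum $\I$. Put $G_k=\Pi_kF$. Then \eqref{eq:Gk} holds with
$F_k^1=F^{Z_k}-\sum_{\ell\to k}F^{Z_\ell}$. The words of $F^1_k$ have indices in
$(J_k\cup Z_k)\setminus\bigcup_{\ell\to k}Z_\ell=I_k$, as required.

Finally, $F^\star P_kF=h_k+b_k$, where
\[
b_k=(F^0_k)^\star F^{Z_k}+(F^{Z_k})^\star F_k^0+(F^{Z_k})^\star F^{Z_k}\in\cA .
\]
As $G_k^\star G_k=F^\star\Pi_kF$, we get \eqref{eq:hk} with
$f_k=b_k-\sum_{\ell\to k}b_\ell$. The other terms of \eqref{eq:hk} involve only
indices in $I_k$. So $f_k$ is unchanged when the remaining letters are replaced
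by $1$, that is, $f_k\in\cA(I_k)$.
\end{proof}

For polynomials, sparsity of $F$ is automatic. The argument is that of the Newton
chip method~\cite{KP10}.

\begin{lemma}\label{lem:chip}
If $F\in\RX^N$ and $F^\star F$ is sparse, then the entries of $F$ are sparse.
\end{lemma}

\begin{proof}
Suppose not, and let $w$ be a longest nonsparse word with $F_w\neq0$. If
$u^\star v=w^\star w$ and $(u,v)\neq(w,w)$, then $u$ or $v$ has $w$ as a proper
suffix, so its coefficient in $F$ is zero. Thus the nonsparse word $w^\star w$ has
coefficient $\|F_w\|^2\neq0$ in $F^\star F$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:polefree}]
By \cite{Hel02,McC01}, the polynomial equals $F^\star F$ for a polynomial column
$F$. Apply Lemma~\ref{lem:chip} and Proposition~\ref{prop:split}.
\end{proof}

\begin{example}\label{ex:run}
Let $I_1=\{1,2\}$, $I_2=\{2,3\}$, $q=1+X_2^2$ and
$F=[\,1+X_1+X_2X_3,\ X_2X_1-X_3\,]^T$. Then
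\[
f=F^\star F=X_1qX_1+2X_1+X_3qX_3+X_2X_3+X_3X_2+1
\]
is sparse; compare the commutative \cite[Example 6.7]{NQTZ24}. The module
$\cN(Z_2)$ is generated by $c=[X_2,-1]^T$, and $P_2=cq^{-1}c^\star$. The resulting
certificate is
\[
f=(X_1+q^{-1})\,q\,(X_1+q^{-1})+(X_3+X_2q^{-1})\,q\,(X_3+X_2q^{-1}).
\]
\end{example}

\section{Eigenvalue Optimization of Sparse Noncommutative Polynomials}
\label{sec:eig}

Throughout this section, $f$ is a symmetric sparse nc polynomial.

\subsection{The unconstrained case: an exact sparse SDP}
Let $\deg f\leq2d$, and let $\lambda_{\min}(f)$ be the infimum of the eigenvalues
of $f(\uA)$ over all tuples. The unconstrained relaxation of~\cite{KMP22} gives
only a lower bound for it. Exactness is restored by grouping words according to
their first letter. Let $\cW_k$ consist of $1$ and all sparse words of length at
most $d$ whose first letter is in $\uX(I_k)$. Let $\mathbf W_k$ be the column of
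these words.

\begin{proposition}\label{prop:sdp}
One has
\[
\lambda_{\min}(f)=\sup\Big\{\lambda:\
f-\lambda=\sum_{k=1}^p\mathbf W_k^\star H_k\mathbf W_k,\ \ H_k\succeq0\Big\}.
\]
\end{proposition}

\begin{proof}
Every feasible $\lambda$ is a lower bound. Conversely, if $f-\lambda$ is positive,
then $f-\lambda=F^\star F$ with $\deg F\leq d$ \cite{Hel02,McC01}, and $F$ is
sparse by Lemma~\ref{lem:chip}. Let $u,v$ be words of $F$ lying in no common
$\cW_k$. Their first letters lie in no common $\uX(I_k)$ and are adjacent in
$u^\star v$. So $u^\star v$ is not sparse, and it has only one factorization into
two sparse words. Therefore $F_u^TF_v=0$.

The Gram matrix $(F_u^TF_v)$ is thus supported on $\bigcup_k\cW_k\times\cW_k$, and
the sets $\cW_k$ inherit RIP. By the chordal decomposition theorem~\cite{AHMR88},
a positive semidefinite matrix with such a support is a sum of positive
semidefinite matrices supported on the individual blocks.
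\end{proof}

If $d$, the sizes $|I_k|$ and the number of subsets containing any one index are
bounded, this SDP has $p$ blocks of bounded size. When $\lambda_{\min}(f)$ is
finite, the proof shows that the supremum is attained.
Proposition~\ref{prop:split} turns an optimal solution into a pole-free
certificate on the original subsets.

\subsection{The polydisc: exponential convergence}
Let $\lambda_{\min}(f,\mathbb D)$ be the infimum of the spectrum of $f(\uA)$ over
all tuples of self-adjoint contractions. Let $\cM^k_s$ be the cone generated by
the polynomials $a^\star a$ and $a^\star(1-X_i^2)a$ of degree at most $2s$, where
$a\in\R\langle\uX(I_k)\rangle$ and $i\in I_k$. The hierarchy of~\cite{KMP22}
computes the lower bounds
\[
\lambda_s^{\mathrm{sparse}}(f,\mathbb D)
=\sup\{\lambda:\ f-\lambda\in\cM^1_s+\dots+\cM^p_s\}.
\]

\begin{theorem}\label{th:exp}
For every $f$ there are $C>0$ and $\theta\in(0,1)$ such that, for all large $s$,
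\[
0\leq\lambda_{\min}(f,\mathbb D)-\lambda_s^{\mathrm{sparse}}(f,\mathbb D)
\leq C\theta^s .
\]
For the polynomial of Example~\ref{ex:run}, this difference is at least
$(3-2\sqrt2)^{s+1}$ for all $s\geq2$.
\end{theorem}

We remove the constraints by passing to orthogonal variables. From now on $\cA$ is
the group algebra of the free group. The first lemma is a form of the nc
Fej\'er--Riesz theorem \cite{McC01,NT13}. We include the proof because we need
control of the support.

\begin{lemma}\label{lem:fr}
Let $g\in\Sym\cA$ be positive semidefinite at all tuples of orthogonal matrices.
Let $\cW$ consist of $1$ and all suffixes of the words of $g$. Then $g=F^\star F$
for a column $F$ with entries in $\Span\cW$.
\end{lemma}

\begin{proof}
The cone of all such $F^\star F$ is closed, since the coefficient of $1$ is the
trace of the Gram matrix. If $g$ is not in this cone, there is a linear functional
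$L$ with $L(a^\star)=L(a)$ which is nonnegative on the cone and has $L(g)<0$.
After adding a small multiple of the coefficient of $1$, we may assume that
$\langle a,b\rangle=L(b^\star a)$ is an inner product on $\Span\cW$.

Left multiplication by $U_i$ maps $\Span(\cW\cap U_i^{-1}\cW)$ isometrically into
$\Span\cW$. Extend it to an orthogonal operator $O_i$ on $\Span\cW$. Induction on
the length gives $w(\underline O)1=w$ for $w\in\cW$. Hence
$\langle g(\underline O)1,1\rangle=L(g)<0$, a contradiction.
\end{proof}

The second lemma leads back to the polydisc. It is a polynomial version of the
Halmos dilation.

\begin{lemma}\label{lem:back}
There is a linear map $\Phi:\cA\to\RX$ with the following properties.

\emph{(i)} $\Phi\big(g(\frac{U_1+U_1^{-1}}2,\dots,\frac{U_n+U_n^{-1}}2)\big)=g$
for all $g\in\RX$.

\emph{(ii)} If the words of $a\in\cA(I_k)$ have length at most $t$, then
$\Phi(a^\star a)\in\cM^k_{2t+1}$.
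\end{lemma}

\begin{proof}
Index rows and columns by $0,\dots,n$. Let $\rho(U_i)$ and $\rho(U_i^{-1})$ agree
with the identity matrix outside the rows and columns $0,i$, where they are
\[
\begin{bmatrix}X_i&X_i^2-1\\1&X_i\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}X_i&1-X_i^2\\-1&X_i\end{bmatrix}.
\]
These matrices are inverse to each other, so $\rho$ extends to a homomorphism on
$\cA$. Put $\Phi(a)=\rho(a)_{00}$. The matrix $\rho(\frac{U_i+U_i^{-1}}2)$ is
diagonal with $(0,0)$ entry $X_i$, which proves (i).

Let $Q=\diag(1,1-X_1^2,\dots,1-X_n^2)$. A direct computation gives
$\rho(U_i)^\star Q\rho(U_i)=Q$. Hence $Q\rho(a^\star)=\rho(a)^\star Q$ for all
$a\in\cA$, and
\[
\Phi(a^\star a)=\sum_{i=0}^n\rho(a)_{i0}^\star\,Q_{ii}\,\rho(a)_{i0}.
\]
For $a$ as in (ii), $\rho(a)_{i0}$ vanishes unless $i\in\{0\}\cup I_k$, and it is a
polynomial in $\uX(I_k)$ of degree at most $2t$.
\end{proof}

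\begin{proof}[Proof of Theorem~\ref{th:exp}]
\emph{Upper bound.} Put $\lambda=\lambda_{\min}(f,\mathbb D)$, and let $g\in\cA$
be obtained from $f-\lambda$ by substituting $(U_i+U_i^{-1})/2$ for $X_i$. Then
$g$ is sparse and positive semidefinite at all orthogonal tuples. Suffixes of
sparse words are sparse, so Lemma~\ref{lem:fr} gives $g=F^\star F$ with $F$ sparse.
Apply Proposition~\ref{prop:split} to $g$. Summing \eqref{eq:hk} over $k$ gives
$g=h_1+\sum_kf_k$, where $h_1$ is a constant.

Let $\Delta_k$ be associated with $E_k$ by \eqref{eq:kap}. There is $\beta>1$ such
that $\I\preceq\Delta_k\preceq\beta\I$ for all $k$ and all orthogonal tuples.
Given $m\geq1$, put $\tilde h_1=h_1$ and
\[
\tilde h_k=\frac1\beta\sum_{j=0}^{m-1}
(F^0_k)^\star E_kE_k^\star(\I-\Delta_k/\beta)^jF_k^0\in\Sym\cA(J_k),\qquad k\geq2 .
\]
This truncates the Neumann series of $\Delta_k^{-1}$. So in every evaluation
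\[
\|h_k-\tilde h_k\|\leq\varepsilon_m:=c_1(1-1/\beta)^m .
\]
Here and below, $c_1$ and $c_2$ do not depend on $m$. By \eqref{eq:hk}, the
elements
\[
\sigma_k=f_k+\tilde h_k-\sum_{\ell\to k}\tilde h_\ell+p\,\varepsilon_m\in\cA(I_k)
\]
are positive semidefinite at all orthogonal tuples. Their sum is
$g+p^2\varepsilon_m$, and their words have length at most $c_2m$ for an integer
$c_2$. Apply Lemma~\ref{lem:fr} to each $\sigma_k$, and then apply $\Phi$. By
Lemma~\ref{lem:back},
\[
f-\lambda+p^2\varepsilon_m=\sum_k\Phi(\sigma_k)\in\cM^1_s+\dots+\cM^p_s
\qquad\text{for }s\geq2c_2m+1 .
\]
Taking $m=\lfloor(s-1)/(2c_2)\rfloor$ proves the upper bound.

\emph{Lower bound.} The polynomial $f$ of Example~\ref{ex:run} is positive. It
vanishes at the scalar points $(-1/(1+t^2),\,t,\,-t/(1+t^2))$, which lie in the
polydisc for $|t|\leq1$. So $\lambda_{\min}(f,\mathbb D)=0$. Suppose
$f+\varepsilon=\sigma_1+\sigma_2$ with $\sigma_k\in\cM_s^k$. Then
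$\sigma_1=X_1qX_1+2X_1+h(X_2)$ for a polynomial $h$ of degree at most $2s$. At the
above points $0\leq\sigma_1\leq\varepsilon$, that is,
\[
\Big|h(t)-\frac1{1+t^2}-\frac\varepsilon2\Big|\leq\frac\varepsilon2
\qquad(|t|\leq1).
\]
Substitute $t=\cos\varphi$. With $\eta=3-2\sqrt2$, the Poisson kernel gives
\[
\frac1{1+\cos^2\varphi}=\frac1{\sqrt2}+\sqrt2\sum_{j\geq1}(-\eta)^j\cos2j\varphi .
\]
The function $h(\cos\varphi)$ has no term $\cos((2s+2)\varphi)$. A function bounded
by $\varepsilon/2$ has cosine coefficients bounded by $\varepsilon$. Hence
$\varepsilon\geq\sqrt2\,\eta^{s+1}$.
\end{proof}

\section{Conclusion and Perspectives}

The exact theorems of free real algebraic geometry survive sparsity, provided that
rational functions of the shared variables are allowed. This holds for Hilbert's
17th problem precisely under RIP. Under RIP it also holds on free spectrahedra
and, with transfers, for any strictly feasible sparse problem which has a dense
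certificate. On the polydisc, a pole-free form of the construction makes the
polynomial sparse hierarchy converge exponentially fast.

Two quantitative questions remain. First, the certificates of
Corollary~\ref{cor:h17}(ii) are not claimed to be pole-free, and we do not know
whether Theorem~\ref{th:exp} extends to polyballs. Second, the constants in
Theorem~\ref{th:exp} depend on $f$ through the idempotents $E_k$. Bounds on their
degrees and norms would give a priori estimates for the relaxation order.

\end{document}
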